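# STATE CONSTRAINTS WITHOUT POINTEDNESS: REGULAR BOLZA PROBLEMS ON DELTA-CONVEX RETRACTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-constrained Bolza problems whose Lagrangian is strongly convex in the velocity, has a Lipschitzian velocity gradient, and obeys natural growth conditions. The general theory of measure multipliers relies on the constraint having a pointed normal cone. We show that pointedness can be dropped when the constraint admits a retraction whose components are locally differences of convex functions. Every local minimizer is then Lipschitzian, has a velocity of bounded variation, and satisfies the Euler-Lagrange and transversality inclusions in normal form. The proof rests on a theorem of convex analysis: an arc that bends no more, on each interval, than a fixed Lipschitzian convex function bends along the corresponding chord has a velocity of bounded variation. In particular, consider the graph of a map whose components are differences of Lipschitzian convex functions. Its shortest paths have total curvature bounded in terms of the dimension and the Lipschitz rank alone.

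**Key words.** State constraint, adjoint arc, constraint qualification, difference of convex functions, total curvature, nonsmooth analysis

**AMS(MOS) subject classifications.** 49K15, 49N60, 26B25, 53C22

This paper concerns the following problem over arcs $x\colon[a,b]\to\mathbb R^n$:

$$(P)\qquad\left[\begin{array}{l}\text{minimize } \ell(x(a),x(b))+\displaystyle\int_a^bL(t,x(t),\dot x(t))\,dt\\ \text{subject to } (x(a),x(b))\in S,\quad x(t)\in X(t)\ \ \forall t\in[a,b].\end{array}\right.$$

With the epigraphs of $L(t,x,\cdot)$ as velocity sets, (P) is a Mayer problem for an unbounded differential inclusion, of the kind treated by Loewen and Rockafellar [12]. Their Theorem 4.3 supplies an adjoint arc of bounded variation. It allows any closed set $S$, but requires the convexified normal cone of $X$ to be pointed. Locally, therefore, $X(t)$ must be the epigraph of a Lipschitzian function. This excludes equations, networks, complementarity conditions, and corridors whose walls touch.

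There are statements without this qualification, such as those in Vinter's book [19], but they can become vacuous when it fails. If an equation is written as $|g|\le0$, every admissible arc satisfies them with zero cost multiplier. Informative results for equations, like [3], use smoothness. The difficulty is that pointedness bounds the total variation of the reaction of the constraint by its net effect. Without it, reactions in opposite directions may cancel infinitely often.

We show that a different kind of convexity controls this cancellation. A map is *delta-convex* if its components are locally differences of convex functions. The class contains all $C^{1,1}$ maps and is closed under maxima, minima and composition [9]. Our main result, Theorem 4.2, assumes that $X(t)$ is the image of a delta-convex retraction near the optimal arc, and that $L$ is regular in the sense of (H2)–(H3) below. It recovers the adjoint inclusion of [12], with the same cone of jump directions and with cost multiplier one. Nothing is assumed about pointedness, interior points, or the number of singularities. The price is the regularity of $L$: we do not treat general differential inclusions.

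The proof starts by comparing the optimal arc with its retracted chords. This shows that on each short interval the arc bends, in mean square, no more than a certain convex function $G$ bends along the chord. Theorem 3.1 says that this property alone bounds the variation of the velocity. Intervals of all lengths are needed. The infinitesimal form of the property is $|\ddot x|\le\nabla^2G(\dot x,\dot x)$, and for $G(x)=|x|$ this is satisfied by a point that runs forever around a circle.

Theorem 3.1 is proved by induction on the number of variables in $G$. Where the subgradients of $G$ lie near a hyperplane, one variable can be removed. Where they do not, the arc is passing a vertex of $G(t,\cdot)$. Such passages are controlled by the conjugate of $G(t,\cdot)$, which is concave in $t$.

Section 1 states the hypotheses. Section 2 studies chords issuing from one point, and Section 3 carries out the induction. Section 4 derives the necessary conditions. Section 5 gives the application to shortest paths, a comparison with earlier work, and examples that delimit the result.

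**1. Hypotheses and Preliminaries.** We write $\partial$ and $N_S$ for limiting subgradients and normals, and $\overline\partial$ for Clarke's generalized gradient. The variation $\operatorname{Var}$ of a velocity is that of its best representative. Throughout, $\overline x$ is a local minimizer of (P) in the norm of $W^{1,1}$, with finite cost.

As in [12], $\overline N_X(t,x)$ is the closed convex hull of all limits of proximal normals to $X(t_j)$ at $x_j$, where $(t_j,x_j)\to(t,x)$ in $\operatorname{gph}X$. A measure is *$\overline N_X(t,\overline x(t))$-valued* if its density with respect to some nonnegative measure lies in that cone.

*Hypotheses.* We assume that there are $\alpha>0$ and an integrable $k\ge0$ such that the following hold for $(t,x)$, $(t',x')$ near $\operatorname{gph}\overline x$ and for all $v,v'$.

(H1) The function $\ell$ is locally Lipschitzian, the sets $X(t)$ are closed, and $S$ is a closed subset of $X(a)\times X(b)$.

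(H2) $L$ is measurable in $t$, $L(t,\overline x(t),0)$ is integrable, and $L$ is differentiable in $v$. The map $L_v(t,x,\cdot)$ is Lipschitzian of rank $1/\alpha$, and
$$\langle L_v(t,x,v)-L_v(t,x,v'),v-v'\rangle\ge\alpha|v-v'|^2.$$

(H3) One has
$$|L(t,x,v)-L(t,x',v)|\le\big(k(t)+|v|^2/\alpha\big)|x-x'|,$$
$$|L_v(t,x,v)-L_v(t',x',v)|\le(1+|v|)\big(|t-t'|+|x-x'|\big)/\alpha.$$

The inclusion in (H1) can always be arranged by intersecting $S$ with $X(a)\times X(b)$. Note that $L$ may be nonsmooth in $x$.

*The Constraint Qualification.* In place of pointedness we use the following condition.

(DC) There is a delta-convex map $r$ on a neighbourhood of $\operatorname{gph}\overline x$ in $\mathbb R^{1+n}$ such that, for $t\in[a,b]$, one has $r(t,x)\in X(t)$, and $r(t,x)=x$ whenever $x\in X(t)$.

This condition is local. Given such maps $r_j$ near points of the graph, choose finitely many smooth cutoff functions $\chi_j(t)$, subordinate to their domains, so that the sets $\{\chi_j=1\}$ cover $[a,b]$. The maps $x\mapsto x+\chi_j(t)(r_j(t,x)-x)$ fix $X(t)$, and their composition satisfies (DC).

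1.1. PROPOSITION. *Condition (DC) holds in each of the following cases.*

*(a) $X(t)=\{x:g(t,x)\in D\}$, where $g\colon\mathbb R^{1+n}\to\mathbb R^m$ is delta-convex and $D$ is a finite union of convex polyhedra. Moreover, for each $t$ there is a linear splitting $x=(x',x'')$, $x'\in\mathbb R^m$, such that every matrix in the generalized Jacobian of $g$ at $(t,\overline x(t))$ has an invertible $x'$-block.*

*(b) $X(t)$ is defined by the inequalities $f_i(t,x_1,\dots,x_{i-1})\le x_i\le g_i(t,x_1,\dots,x_{i-1})$, $1\le i\le n$, where $f_i\le g_i$ are delta-convex.*

*Proof.* (a) By [6, Thm. 7.1.1], the map $\Theta(t,x)=(t,g(t,x),x'')$ is locally bi-Lipschitzian. In finite dimensions the inverse of a bi-Lipschitzian delta-convex map is delta-convex [18]. The set $D$ is locally the image of a piecewise linear retraction $\pi$ [15]. Take for $r$ the $x$-component of $\Theta^{-1}(t,\pi(g(t,x)),x'')$.

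(b) Define successively $r_i=\max\{f_i,\min\{x_i,g_i\}\}$, with $f_i$ and $g_i$ evaluated at $(t,r_1,\dots,r_{i-1})$. □

In (b) the walls may touch on any closed set.

*Chords.* Let $y$ be a function of class $W^{1,2}$ on a compact interval $J$. Its *chord* $y_J$ is the affine function that agrees with $y$ at the ends of $J$. We denote the slope of the chord by $m(y,J)$ and put
$$\beta(y,J)^2:=\frac1{|J|}\int_J|\dot y-m(y,J)|^2\,dt=\frac1{2|J|^2}\int_J\int_J|\dot y(t)-\dot y(s)|^2\,ds\,dt.\tag{1.1}$$
Thus $|y-y_J|\le|J|\,\beta(y,J)$ on $J$. The *sag* of a convex function $f$ on $J$ is $f_J-f$.

1.2. LEMMA. *Let $f$ and $g$ be convex and Lipschitzian on $J$.*

*(a) If the sag of $f$ is everywhere at most that of $g$, then $\beta(f,J)\le\beta(g,J)$.*

*(b) If $|\dot y(t)-\dot y(s)|\le\dot f(t)-\dot f(s)$ for almost all $s<t$, then $\beta(y,J)\le\beta(f,J)$.*

*Proof.* Call the two sags $u\le w$. Then $\int\dot u^2=\int u\,d\dot f\le\int w\,d\dot f=\int\dot u\dot w$, and (a) follows from the Cauchy-Schwarz inequality. Part (b) is immediate from (1.1). □

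For a function $G$ on $\mathbb R\times\mathbb R^n$, write $G[y]$ for $t\mapsto G(t,y(t))$.

1.3. DEFINITION. An arc $y\in W^{1,2}(I)$ is *dominated* by a convex function $G$ if
$$\beta(y,J)\le\beta\big(G[y_J],J\big)\tag{1.2}$$
for every compact interval $J\subseteq I$.

The right side of (1.2) involves $y$ only through its values at the ends of $J$.

**2. Chords Issuing from a Point.** In Sections 2 and 3 we fix $K\ge1$, and $A\lesssim B$ means $A\le CB$ with $C$ depending only on $n$ and $K$. We use the following consequence of John's ellipsoid theorem: a compact convex set in $\mathbb R^n$ containing no closed ball of radius $\varepsilon$ lies within distance $n\varepsilon$ of a hyperplane.

The first lemma is a first-order model for the whole argument.

2.1. LEMMA. *Let $g_0\ge\dots\ge g_N$ be convex functions of Lipschitz rank $K$ on a compact convex set $W\subseteq\mathbb R^n$. Let $w_0,\dots,w_{N-1}\in W$ and $d_j:=g_j(w_j)-g_{j+1}(w_j)$. If $|w_{j+1}-w_j|\le d_j$ for $j<N-1$, then*
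$$D:=\sum_jd_j\lesssim\Delta:=\max_W(g_0-g_N).$$

*Proof.* For $n=0$ the sum telescopes. Suppose the lemma holds in dimension $n-1$ with constant $C'\ge1$, and put $\varepsilon=1/(4C')$.

Consider first a special case. Write $w=(w',z)$ with $z\in\mathbb R$. Suppose that $W$ is a product and that, for some $c$, every $g_j-cz$ has rank $\varepsilon$ in $z$. Set $w_N=w_{N-1}$ and
$$\tilde g_j(w')=g_j(w',z_j)-cz_j-\varepsilon\sum_{i<j}d_i.$$
These functions decrease with $j$. Their decrements at $w_j'$ are at least $d_j$, and $\tilde g_0-\tilde g_N\le\Delta+2\varepsilon D$. Hence $D\le C'(\Delta+2\varepsilon D)$, that is, $D\le2C'\Delta$.

In general, extend each $g_j$ to $\mathbb R^n$ by infimal convolution with $K|\cdot|$. This preserves the order and the bound $g_0-g_N\le\Delta$. The conjugates $g_j^*$ are finite precisely on $\{|q|\le K\}$. Their integrals $\Psi_j$ over this ball increase with $j$, and $\Psi_N-\Psi_0\lesssim\Delta$.

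We divide the indices into consecutive blocks. Suppose a block starts at $j$, and let
$$\phi_x(q)=g_j^*(q)+g_j(x)-\langle q,x\rangle\ge0.$$
Let $R\ge0$ be least such that $\{\phi_{w_j}\le R\}$ contains a ball of radius $\varepsilon/n$, and put $\rho=R/(10K)$. The next block starts at the first $l$ with $d_j+\dots+d_{l-1}>\rho$. If there is none, put $l=N$. Let $\delta$ be the maximum of $g_j-g_l$ on the ball $U$ of radius $2\rho$ about $w_j$. We claim that
$$d_j+\dots+d_{l-1}\le(2C'+1)\delta.\tag{2.1}$$

For $j\le i<l$ we have $|w_i-w_j|\le\rho$ and $g_j(w_j)-g_i(w_i)\le(1+K)\rho$. In particular $d_{l-1}\le\delta$, which proves (2.1) if $R=0$. Suppose $R>0$, and let $q$ be a subgradient of such a $g_i$ at $x\in U$. Since $g_j^*\le g_i^*$,
$$\phi_{w_j}(q)\le\langle q,x-w_j\rangle+g_j(w_j)-g_i(x)\le7K\rho<R.$$
All these subgradients therefore lie within $\varepsilon$ of one hyperplane. The special case now applies to $g_j,\dots,g_{l-1}$ on a suitably oriented cylinder of radius and half-height $\rho$ about $w_j$. This gives (2.1).

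For every block except possibly the last, (2.1) implies $R\lesssim\delta$. Let $x\in U$ attain the maximum $\delta$. The convex function $\phi_x$ vanishes somewhere, and it is at most $R+4K\rho\lesssim\delta$ on a ball of radius $\varepsilon/n$. So $\phi_x\le\delta/2$ on a ball of radius $\gtrsim1$. On that ball $g_l^*-g_j^*\ge\delta-\phi_x\ge\delta/2$, whence $\delta\lesssim\Psi_l-\Psi_j$. For the last block, $\delta\le\Delta$. Summing (2.1) completes the proof. □

2.2. LEMMA. *Let $G$ be convex, with Lipschitz rank $V>0$ in $t$ and $K$ in $x$. For $y\in W^{1,2}[0,2^{j_1}]$ put*
$$J_j=[0,2^j],\qquad\beta_j=\beta(G[y_{J_j}],J_j),\qquad e_j^2=V^2+2^{-j}\int_{J_j}|\dot y|^2\,dt.$$
*If (1.2) holds on $J_j$ for $j_0<j\le j_1$, then*
$$e_{j_0}+\sum_{j_0<j\le j_1}\beta_j\lesssim e_{j_1}.$$

*Proof.* We may assume $y(0)=0$ and $G(0,0)=0$. Regard $G$ as a function of $(Vt,x)$, so that it has rank $K+1$. Let $m_j=(V,m(y,J_j))$, $w_j=m_j/e_j$, and $\rho_j=2^je_j$. Then $|w_j|\le1$ and $\rho_j\ge\lambda\rho_{j-1}$, where $\lambda=\sqrt2$. From (1.2),
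$$|m_{j-1}-m_j|\le\lambda\beta_j,\qquad\big|e_{j-1}-|m_j|\big|\le\lambda\beta_j,\qquad0\le e_j-|m_j|\le\beta_j.$$
It follows that
$$|w_j-w_{j-1}|\le4\beta_j/e_j,\qquad e_{j-1}\le e_j(1+\lambda\beta_j/e_j).\tag{2.2}$$
By the second inequality, it suffices to prove $\sum\beta_j/e_j\lesssim1$.

The function $g(s,w)=G(sw)/s$ is nondecreasing in $s$, and convex of rank $K+1$ in $w$. Fix $w$ and let $f(s)=G(sw)$. For almost every $s<\rho$, convexity gives
$$g(s,w)\le f'(s)\le g(\rho,w)+4\big(g(\lambda\rho,w)-g(\rho,w)\big).$$
So $|f'(s)-g(\rho,w)|\le4(g(\lambda\rho,w)-g(s,w))$. Split the last difference at the points $\lambda^{-i}\rho$ and use Minkowski's inequality. The result is
$$\beta(f,[0,\rho])\le\hat g(\lambda\rho,w)-\hat g(\rho,w),\qquad\text{where }\ \hat g(\rho,w):=5\sum_{i\ge0}\lambda^{-i/2}g(\lambda^{-i}\rho,w).$$

For $w=w_j$ and $\rho=\rho_j$ the left side equals $\beta_j/e_j$. Thus the functions $g_j=4\hat g(\lambda\rho_j,\cdot)$ satisfy
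$$|w_j-w_{j-1}|\le4\beta_j/e_j\le g_j(w_j)-g_{j-1}(w_j).$$
They increase with $j$, vanish at $0$, and have rank $\lesssim1$. Apply Lemma 2.1 on the unit ball of $\mathbb R^{1+n}$, with the indices reversed. □

*Polygons.* The induction in Section 3 absorbs a small multiple of the variation of $\dot y$, so that quantity must be finite to begin with. We therefore work with polygons until the end of Section 3.

The intervals $I$, $J$, $A$ will have integer endpoints. The arc $y$ on $I$ is affine between consecutive integers. The function $G$ is finite and convex, has rank $K$ in $x$, and satisfies (1.2) for all such $J\subseteq I$. At each integer $t\in I$ fix a subgradient $(\omega_t,q_t)\in\partial G(t,y(t))$.

Let $T(J)$ be the sum of the *turns* $|\dot y(t+)-\dot y(t-)|$ over the integers interior to $J$. Let $\Lambda(J)$ be the least $V$ for which there are $v$ and $\omega$ with $|\dot y-v|\le V$ on $J$ and
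$$|\omega_t+\langle q_t,v\rangle-\omega|\le V\quad\text{at the integers of }J.\tag{2.3}$$
Then $\Lambda$ increases with the interval, and each turn interior to $J$ is at most $2\Lambda(J)$.

We use two operations.

- A *change of frame* subtracts an affine function of $t$ from $x$, and another from $G$. This preserves (1.2), $T$, $\Lambda$ and the $q_t$. It lets us take $v=0$ and $\omega=0$ in (2.3).
- *Localization* to a set of integers replaces $G$ by the maximum of its chosen supporting affine functions at those integers. This increases the sag along every chord with ends in the set. By Lemma 1.2(a), it preserves (1.2) for these chords.

2.3. PROPOSITION. *If (2.3) holds and $|m(y,J)-v|\le V$, then $\Lambda(J)\lesssim V$.*

*Proof.* We may take $V>0$, $v=0$ and $\omega=0$. After localization to $J$, the function $G$ has rank $V$ in $t$. By (1.2), the mean of $|\dot y|^2$ on $J$ is $\lesssim V^2$. Each unit subinterval of $J$ lies at one end of a subinterval of length $2^j\ge|J|/4$. Apply Lemma 2.2 there with $j_0=0$, reversing time if necessary. □

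2.4. PROPOSITION. *Let $t_0$ be an endpoint of $J$, and let $c>0$. There are intervals $A\subseteq J$, covering no point more than six times, such that $1\le|A|\le c\operatorname{dist}(t_0,A)$ and*
$$T(J)\le C\Lambda(J)+\sum T(A),\qquad\sum\Lambda(A)\le C\Lambda(J).$$
*The constant $C$ depends only on $n$, $K$ and $c$.*

*Proof.* Let $t_0=0$ be the left endpoint. Change frame and localize, so that both $|\dot y|$ and the rank of $G$ in $t$ are at most $\Lambda(J)$. Put $A_j=J\cap[2^j,2^{j+2}]$ for $j\ge0$.

At most three nonempty $A_j$ have $2^{j+3}\notin J$. For any other, pass to the frame in which $y$ and $G[y]$ vanish at $0$ and $2^{j+3}$. In the notation of Lemma 2.2, both $|y|$ and $|G[y]|$ are then $\lesssim2^j\beta_{j+3}$ between these times. For an integer $t\in A_j$, apply the subgradient inequality from $(t,y(t))$ to $(0,0)$ and to $(2^{j+3},0)$. This gives $|\omega_t|\lesssim\beta_{j+3}$. By Proposition 2.3, $\Lambda(A_j)\lesssim\beta_{j+3}$. Lemma 2.2 now shows that $\sum\Lambda(A_j)\lesssim\Lambda(J)$.

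Every integer $t\ge2$ interior to $J$ is interior to some $A_j$. Cut $A_j$ into a bounded number of pieces of length at most $\max\{1,c2^j\}$. Each cut omits a turn of size at most $2\Lambda(A_j)$. Pieces of length at most one have $T=0$ and can be discarded. □

**3. The Variation of a Dominated Arc.** This section proves the following estimate.

3.1. THEOREM. *Let $G$ be a convex function on $\mathbb R\times\mathbb R^n$, with Lipschitz rank $V$ in $t$ and $K$ in $x$. If $y\in W^{1,2}[a,b]$ is dominated by $G$, then*
$$\|\dot y\|_\infty+\operatorname{Var}(\dot y)\le C(n,K)\left(V+\frac{|y(b)-y(a)|}{b-a}\right).$$

For polygons, we prove by induction on $k=0,\dots,n$ that
$$T(I)\le C_k\Lambda(I)\quad\text{whenever }G\text{ depends only on }t,x_1,\dots,x_k.\tag{3.1}$$
Here $C_k\ge1$ depends only on $n$ and $K$, and $T$ always measures all $n$ components of $y$.

For $k=0$, inequality (1.2) on $[t-1,t+1]$ bounds the turn at $t$ by $\omega_{t+1}-\omega_{t-1}$. So $C_0=4$ will do.

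Now let $k\ge1$, assume (3.1) for $k-1$, and put $\varepsilon'=1/(2C_{k-1})$. We regard the $q_t$ as points of $\mathbb R^k$.

*Removing a Variable.* The first case to consider is the one in which the slopes almost lose a dimension.

3.2. LEMMA. *If the vectors $q_t$, $t\in J$, lie within $\varepsilon'$ of a hyperplane in $\mathbb R^k$, then $T(J)\lesssim\Lambda(J)$.*

*Proof.* Change frame and localize to $J$, so that $|\dot y|$ and all $|\omega_t|$ are at most $\Lambda(J)$. Rotate $\mathbb R^k$ and subtract a multiple of $x_k$ from $G$. We may then write $G=G(t,x',x_k)$, a maximum of affine functions whose slopes in $x_k$ lie in $[-\varepsilon',\varepsilon']$.

Let $z$ be the $k$th component of $y$, extended affinely outside $J$. Choose a convex function $\psi$ with $\ddot\psi=|\ddot z|$ and $0\le\dot\psi\le T(J)$. Since $\psi\pm z$ are convex, so is
$$\widetilde G(t,x')=G(t,x',z(t))+\varepsilon'\psi(t).$$
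On any $A\subseteq J$, the sag of $\psi$ is at least $|z-z_A|$. Hence the sag of $\widetilde G[y_A]$ is at least that of $G[y_A]$, and (1.2) holds for $\widetilde G$.

The rank of $\widetilde G$ in $t$ is at most $2\Lambda(J)+\varepsilon'T(J)$. By induction, $T(J)\le2C_{k-1}\Lambda(J)+T(J)/2$. □

*The Conjugate Function.* Change frame and localize to $I$, so that $G$ has rank $\Lambda(I)$ in $t$. Let $Q=\operatorname{co}\{q_t:t\in I\}$. For $q\in Q$ and real $t$, put
$$G^*(t,q)=\sup_x\{\langle q,x\rangle-G(t,x)\}.$$
This function is finite and convex in $q$. In $t$ it is concave, with rank $\Lambda(I)$. Also $G(t,x)=\max_{q\in Q}\{\langle q,x\rangle-G^*(t,q)\}$.

Let $\varepsilon=\varepsilon'/(2k^2)$. A *cross* is a subset of $Q$ consisting of a point of the lattice $\varepsilon\mathbb Z^k$ and its $2k$ nearest neighbours. The number of crosses is $\lesssim1$. A compact convex subset of $Q$ containing no cross contains no ball of radius $2k\varepsilon$, so it lies within $\varepsilon'$ of a hyperplane.

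For a cross $\sigma$ and an integer $t\in I$, define
$$u_\sigma(t)=\max_{q\in\sigma}\big\{G^*(t,q)+G(t,y(t))-\langle q,y(t)\rangle\big\}\ge0.$$
This plays the part of the distance from $y(t)$ to a vertex of $G(t,\cdot)$. We call $J$ *far from $\sigma$* if
$$u_\sigma(t)>2(1+K)|J|\Lambda(J)\quad\text{at every integer of }J.$$
Subintervals inherit this property.

For integers $s,t\in J$, the subgradient inequalities at $s$ and $t$ give
$$\begin{aligned}G^*(t,q_s)+G(t,y(t))-\langle q_s,y(t)\rangle&\le(\omega_t-\omega_s)(t-s)+\langle q_t-q_s,y(t)-y(s)\rangle\\&\le2(1+K)|J|\Lambda(J).\end{aligned}$$
The left side is convex in $q_s$. So if $J$ is far from $\sigma$, then $\operatorname{co}\{q_s:s\in J\}$ does not contain $\sigma$. By Lemma 3.2,
$$T(J)\lesssim\Lambda(J)\quad\text{if }J\text{ is far from every cross.}\tag{3.2}$$

To treat the other intervals, let $B$ be a large integer, to be fixed in the next proof in terms of $n$ and $K$. Put
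$$\mathcal N=Q\cap\frac{\varepsilon}{kB}\mathbb Z^k,\qquad\nu=-\sum_{q\in\mathcal N}\frac{\partial^2}{\partial t^2}G^*(\cdot,q).$$
The set $\mathcal N$ contains every cross. The measure $\nu$ is nonnegative, with total mass at most $2(\#\mathcal N)\Lambda(I)$. Changes of frame alter neither $u_\sigma$ nor $\nu$.

3.3. LEMMA. *For a suitable $B$ the following holds. Let $\sigma$ be a cross, let $J=[s,t]\subseteq I$, and let $0<h_-,h_+\le t-s$. Then*
$$\Lambda(J)\lesssim\nu([s-h_-,t+h_+])+\frac{u_\sigma(s)}{h_-}+\frac{u_\sigma(t)}{h_+}.$$

*Proof.* Let $\rho$ be any number larger than the right side. Until the last line of the proof, implied constants are independent of $B$. Use the frame in which $y$ and $G[y]$ vanish at $s$ and $t$. Let $P=[s-h_-,t+h_+]$ and $P'=[s-h_-/2,t+h_+/2]$, and let $\delta(\tau)$ be the distance from $\tau$ to the ends of $P$.

*Step 1: rough bounds.* For $q\in\mathcal N$ let $\kappa_q$ be the mean slope of $G^*(\cdot,q)$ on $J$. Since $\nu(P)\le\rho$,
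$$|G^*(\tau,q)-G^*(\tau',q)-\kappa_q(\tau-\tau')|\le\rho|\tau-\tau'|\qquad(\tau,\tau'\in P).\tag{3.3}$$
For $q\in\sigma$ we have $0\le G^*(s,q)\le\rho h_-$ and $0\le G^*(t,q)\le\rho h_+$. Hence $|\kappa_q|\le\rho$, and $|G^*(\tau,q)|\le4\rho\delta(\tau)$ on $P'$.

Bounds for a convex function at the centre and the tips of a cross yield a lower bound on all of $Q$. Thus, for $\tau\in P'$, $q\in Q$ and all $x$,
$$-G^*(\tau,q)\lesssim\rho\delta(\tau),\qquad|G(\tau,x)|\lesssim\rho\delta(\tau)+|x|.\tag{3.4}$$
For an integer $\tau\in J$, compare the values of $G(\cdot,y(\tau))$ at $\tau$ and at $\tau\pm\delta(\tau)/2\in P'$. This gives
$$|\omega_\tau|\lesssim\rho+|y(\tau)|/\delta(\tau).\tag{3.5}$$
The slope of $G(\cdot,0)$ on $J$ lies between $\omega_s$ and $\omega_t$, so (1.2) and (3.5) imply
$$\beta(y,J)\lesssim\rho.\tag{3.6}$$

*Step 2: an improved bound at one speed.* Among the numbers $B^{2i+1}\rho$ with $0\le i\le\#\mathcal N$, choose $\lambda$ so that no $|\kappa_q|$ lies in $(\lambda/B,B\lambda]$. We claim that, for large $B$ and every integer $\tau\in J$,
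$$|y(\tau)|\le\lambda\delta(\tau)\quad\Longrightarrow\quad|\omega_\tau|\lesssim\lambda/B.\tag{3.7}$$

Write $x=y(\tau)$ and $\delta=\delta(\tau)$, and let $\tau'$ be either of $\tau\pm\delta/4$. The convex function
$$\phi(q)=G^*(\tau',q)+G(\tau',x)-\langle q,x\rangle$$
vanishes at a point of $Q$ and is $\lesssim\lambda\delta$ on $\sigma$. Contract $\operatorname{co}\sigma$ toward that point by the factor $1/B$. The image contains some $q\in\mathcal N$, and there $\phi(q)\lesssim\lambda\delta/B$.

For this $q$ we have $G^*(\tau',q)\lesssim\lambda\delta$. Combine this with (3.3) and with the lower bound (3.4) at the two times $\tau'\pm\delta/4$. We get $|\kappa_q|\lesssim\lambda$. For large $B$, the choice of $\lambda$ then forces $|\kappa_q|\le\lambda/B$. Using (3.3) again,
$$G(\tau',x)-G(\tau,x)\le\phi(q)+G^*(\tau,q)-G^*(\tau',q)\lesssim\lambda\delta/B.$$
Since this holds for both choices of $\tau'$, (3.7) follows.

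*Step 3: the arc cannot reach that speed.* We show that $|y(\tau)|\lesssim\lambda(\tau-s)$ at the integers of $J$. This is trivial if $|J|=1$. Otherwise choose $j_1$ with $|J|/4<2^{j_1}\le|J|/2$. For $0\le j\le j_1$, let $\theta_j$ be the root mean square of $|\dot y|$ on $[s,s+2^j]$. By (3.6), $\theta_{j_1}\lesssim\rho\le\lambda/B$.

Suppose some $\theta_j\ge\lambda$, and let $j_0$ be the largest such index. Then (3.7) applies at $s$ and at $s+2^j$ for $j_0<j\le j_1$. Localizing to these integers gives a function of rank $\lesssim\lambda/B$ in time. Lemma 2.2 yields $\lambda\le\theta_{j_0}\lesssim\lambda/B$. We fix $B$ so large that this is impossible.

Hence all $\theta_j<\lambda$. This proves the claimed bound for $\tau\le s+2^{j_1}$, and (3.6) proves it for larger $\tau$. The same argument applies from the right endpoint, so $|y(\tau)|\lesssim\lambda\delta(\tau)$. By (3.5) and Proposition 2.3, $\Lambda(J)\lesssim\lambda\le B^{2\#\mathcal N+1}\rho$. □

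*Passages near a Vertex.* Put $\Lambda_\nu(J)=\Lambda(J)+\nu(J)$. The next lemma removes the crosses from (3.2) one at a time.

3.4. LEMMA. *Let $\sigma$ be a cross, $J_0\subseteq I$, and $M\ge1$. Suppose that $T(A)\le M\Lambda_\nu(A)$ for every $A\subseteq J_0$ far from $\sigma$. Then $T(J_0)\lesssim M\Lambda_\nu(J_0)$.*

*Proof.* Write $u=u_\sigma$. We prove that $T(J)\lesssim M\Lambda_\nu(J)$ for three successive classes of intervals $J\subseteq J_0$. Below, $[s,t]$ denotes the interval between $s$ and $t$ in either order.

(i) *Suppose $s$ is an endpoint of $J$, and $u(t)\gtrsim|t-s|\Lambda([s,t])$ at the integers of $J$.*

Group these integers into blocks $J_j$ according to the condition
$$2^{-j-1}\Lambda(J)<\Lambda([s,t])\le2^{-j}\Lambda(J).$$
An initial block on which $\Lambda([s,t])=0$ has no interior turns. The turn at an end of a block is at most $2\Lambda([s,t'])$, where $t'$ is the next integer away from $s$. These turns therefore sum to $\lesssim\Lambda(J)$. Also $\sum\Lambda_\nu(J_j)\le2\Lambda_\nu(J)$.

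Apply Proposition 2.4 to $J_j$ at its end nearer to $s$. On each resulting interval $A$ we have $u\gtrsim c^{-1}|A|\,2^{-j}\Lambda(J)$. For small $c$ these intervals are far from $\sigma$, and the estimate follows.

(ii) *Suppose $u\ge|J|\,\nu(3J)$ at the integers of $J$, where $3J$ is the concentric interval of triple length.*

Let $s$ minimize $u$ on $J$. For $t\ne s$ in $J$, Lemma 3.3 with $h_\pm=|t-s|$ gives
$$\Lambda([s,t])\lesssim\nu(3J)+\frac{u(t)}{|t-s|}\le\frac{2u(t)}{|t-s|}.$$
Cut $J$ at $s$ and apply (i) to both parts.

(iii) *Let $J$ be arbitrary.*

For an integer $t\in J$, let $h(t)$ be the least positive integer $h$ with $h\,\nu([t-h,t+h])\ge u(t)$, or $+\infty$ if there is none. Build a set $F$, starting from the two endpoints of $J$. Examine the other integers in order of increasing $h(t)$, and add $t$ whenever its distance from the current set exceeds $h(t)$. At the end:

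- every integer $t\in J$ satisfies $\operatorname{dist}(t,F)\le h(t)$;
- every added point $s$ is at distance greater than $h(s)$ from the rest of $F$.

Let $s'$ be an added point, with neighbours $s<s'<s''$ in $F$. With at most two exceptions for $s'$, both neighbours are added points. In that case Lemma 3.3 gives
$$\Lambda([s,s''])\lesssim\nu\big([s-h(s),s''+h(s'')]\big).$$
The intervals on the right lie in $J$ and have bounded overlap. Consequently the turns at the points of $F$, together with the values of $\Lambda_\nu$ on the intervals between consecutive points of $F$, sum to $\lesssim\Lambda_\nu(J)$.

Cut each of these intervals at an integer nearest its midpoint. Apply Proposition 2.4 with $c=1/4$ to each half, at its end in $F$. Every resulting interval $A$ has $\operatorname{dist}(A,F)>2|A|$. So for $t\in A$ we have $h(t)>2|A|$, and therefore $u(t)\ge|A|\,\nu(3A)$. Case (ii) applies to $A$, and summation finishes the proof. □

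*Proof of Theorem 3.1.* Start from (3.2) and apply Lemma 3.4 once for each cross. This is legitimate because being far from the remaining crosses passes to subintervals. We obtain $T(I)\lesssim\Lambda_\nu(I)\lesssim\Lambda(I)$, which completes the induction (3.1).

Now let $y$ be as in the theorem, and interpolate it on a uniform grid. On an interval with ends in the grid, interpolation preserves the chord and does not increase $\beta(y,\cdot)$. After dividing $t$, $x$ and $G$ by the mesh, we are in the polygonal setting, with the same velocities and Lipschitz ranks. Proposition 2.3 and (3.1) give the stated bound for the interpolant. Let the mesh tend to zero and use lower semicontinuity. □

**4. Necessary Conditions.** We return to (P). The first result identifies exactly when the optimal velocity has bounded variation, and it applies to any state constraint.

4.1. THEOREM. *Assume (H2)–(H3), and let $\overline x$ be a local minimizer of (P) with finite cost. The following are equivalent.*

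*(i) The velocity $\dot{\overline x}$ has bounded variation.*

*(ii) Each point of $[a,b]$ has a relative neighbourhood $I$ and a Lipschitzian convex function $G$ on $\mathbb R^{1+n}$ with this property: for every compact interval $J\subseteq I$, some arc $c$ on $J$ agrees with $\overline x$ at the ends, obeys the state constraint, and satisfies*
$$\beta(c,J)\le\beta(G[\overline x_J],J).$$

*Condition (DC) implies both.*

*Proof.* If (i) holds, take $c=\overline x$ and $G(t,x)=\psi(t)$, where $\dot\psi$ is the variation function of $\dot{\overline x}$. Then (ii) follows from Lemma 1.2(b).

If (DC) holds, write $r_i=f_i-g_i$ near $(t,\overline x(t))$, with $f_i$ and $g_i$ extended to Lipschitzian convex functions on $\mathbb R^{1+n}$. Take $c=r[\overline x_J]$ and $G=\sum(f_i+g_i)$. Again (ii) follows from Lemma 1.2(b).

Now assume (ii). Finite cost and (H2)–(H3) imply $\overline x\in W^{1,2}$. Let $J$ be short, and put $m=m(\overline x,J)$. Let $x$ be either $\overline x$ or $c$, and put $h=x-\overline x_J$. In both cases $\int_J|\dot h|$ tends to zero uniformly with $|J|$. For $c$ this holds because $\beta(c,J)\le C(1+|m|)$. Therefore $c$ is a legitimate competitor on $J$.

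In $L(t,x,\dot x)$, replace $x$ by $\overline x_J$ using (H3). Then expand in the velocity about $m$ using (H2), and integrate the linear term by parts. Since $\|h\|_\infty$ is small, we obtain
$$\frac\alpha4\|\dot h\|_2^2-CR\le\int_J\big[L(t,x,\dot x)-L(t,\overline x_J,m)\big]dt\le C\|\dot h\|_2^2+CR,\tag{4.1}$$
where $R=\int_J(k(t)+1+|m|^2)|h|\,dt$.

Let $G_1(t,x)=\psi(t)+(t^2+|x|^2)/2$, where now $\ddot\psi=k$. The weight in $R$ is the second derivative of $G_1[\overline x_J]$. Integration by parts gives
$$R\le|J|^{1/2}\beta(G_1[\overline x_J],J)\,\|\dot h\|_2.$$
Optimality, (4.1), and Young's inequality now imply
$$\beta(\overline x,J)\le C'\big(\beta(c,J)+\beta(G_1[\overline x_J],J)\big),$$
with $C'$ independent of $J$.

By Lemma 1.2(a), $\overline x$ is dominated near the given time by $2C'(G+G_1)$. This function can be modified outside a bounded set to be globally Lipschitzian and convex. Theorem 3.1 and compactness give (i). □

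*The Main Result.* Bounded variation of the velocity makes the distance to the constraint an exact penalty for smooth variations. This is what identifies the multiplier.

4.2. THEOREM (NECESSARY CONDITIONS WITHOUT POINTEDNESS). *Assume (H1)–(H3) and (DC), and let $\overline x$ be a local minimizer of (P) with finite cost. Then $\overline x$ is Lipschitzian and $\dot{\overline x}$ has bounded variation. Moreover, there is a function $p\in BV([a,b];\mathbb R^n)$ satisfying*

*(a) the Euler-Lagrange inclusion: $dp=\zeta\,dt+d\mu$, where $\zeta$ is integrable,*
$$\zeta(t)\in\overline\partial_xL(t,\overline x(t),\dot{\overline x}(t))\quad\text{a.e.},$$
*and $\mu$ is a finite $\overline N_X(t,\overline x(t))$-valued measure on $[a,b]$;*

*(b) the maximum condition: for almost every $t$, the velocity $\dot{\overline x}(t)$ maximizes $v\mapsto\langle p(t),v\rangle-L(t,\overline x(t),v)$;*

*(c) the transversality inclusion*
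$$(p(a),-p(b))\in\partial\ell(\overline x(a),\overline x(b))+N_S(\overline x(a),\overline x(b)).$$

*Proof.* The regularity of $\overline x$ comes from Theorem 4.1. It implies that $p_0(t):=L_v(t,\overline x(t),\dot{\overline x}(t))$ has bounded variation. Denote the cost in (P) by $\mathcal J$.

*Step 1: penalization.* Let $x=\overline x+h$, where $h$ is small in $C^2$ and $(x(a),x(b))\in S$. Put $w=r[x]-x$. Then $w$ vanishes at $a$ and $b$, and $|w(t)|\le C\operatorname{dist}(x(t),X(t))$.

Suppose $f$ is convex of rank $K$ and $\ddot\psi=|\ddot x|$. Then $f[x]+K\psi$ is convex, being a supremum of convex functions. Applying this to the local convex parts of $r$, we see that $\|\dot w\|_\infty$ and $\operatorname{Var}(\dot w)$ are bounded independently of $h$. So is the variation of $L_v(t,x,\dot x)$. Integrating by parts twice,
$$\int|\dot w|^2\,dt+\Big|\int\langle L_v(t,x,\dot x),\dot w\rangle\,dt\Big|\le C\|w\|_\infty.$$

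Thus the admissible arc $x+w$ is close to $\overline x$ in $W^{1,1}$, and $\mathcal J(x+w)\le\mathcal J(x)+C\|w\|_\infty$. For a constant $M$, therefore,
$$\mathcal J(\overline x+h)+M\max_t\operatorname{dist}(\overline x(t)+h(t),X(t))\ge\mathcal J(\overline x).\tag{4.2}$$

*Step 2: differentiation.* Let $\Gamma(t)$ be the convex hull of $0$ and of all limits of unit proximal normals to $X(t_j)$ at $x_j$, where $(t_j,x_j)\to(t,\overline x(t))$. The multifunction $\Gamma$ has compact graph, and $\Gamma(t)\subseteq\overline N_X(t,\overline x(t))$. For continuous $\xi$ put
$$\Sigma(\xi)=\int_a^b\max\big\{\langle\zeta,\xi(t)\rangle:\zeta\in\overline\partial_xL(t,\overline x,\dot{\overline x})\big\}\,dt+M\max\big\{\langle\gamma,\xi(t)\rangle:(t,\gamma)\in\operatorname{gph}\Gamma\big\}.$$
For $\xi\in C^2$ put $\Phi(\xi)=\Sigma(\xi)+\int\langle p_0,\dot\xi\rangle\,dt$.

Let $\overline e=(\overline x(a),\overline x(b))$. Suppose that $e_j\in S$, $\varepsilon_j\downarrow0$, and $(e_j-\overline e)/\varepsilon_j\to(\xi(a),\xi(b))$. By adding affine corrections to $\varepsilon_j\xi$, we obtain variations $h_j$ with end values $e_j-\overline e$ and with $h_j/\varepsilon_j\to\xi$ in $C^2$.

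Insert these in (4.2). Fatou's lemma estimates the integral term. The mean value theorem [6, Thm. 2.3.7] estimates the penalty, since outside $X(t)$ the generalized gradient of the distance is the convex hull of unit proximal normals at nearest points. We obtain
$$\liminf_j\frac{\ell(e_j)-\ell(\overline e)}{\varepsilon_j}+\Phi(\xi)\ge0.\tag{4.3}$$

*Step 3: separation.* Define
$$\varphi(e)=\inf\{\Phi(\xi):\xi\in C^2,\ (\xi(a),\xi(b))=e\}.$$
Taking $e_j=\overline e$ in (4.3) shows that $\varphi(0)=0$. So $\varphi$ is a finite sublinear function on $\mathbb R^{2n}$.

By (4.3), zero is a regular subgradient at $\overline e$ of the sum of $\ell$, $\varphi(\cdot-\overline e)$, and the indicator of $S$. The sum rule [14, Cor. 10.9] gives a pair $(p_a,-p_b)\in\partial\ell(\overline e)+N_S(\overline e)$ with $(-p_a,p_b)\in\partial\varphi(0)$.

Let $p$ be the right-continuous version of $p_0$ on $(a,b)$, with $p(a)=p_a$ and $p(b)=p_b$. Then (b) and (c) hold. For all $\xi\in C^2$, and hence for all continuous $\xi$,
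$$\int_{[a,b]}\langle\xi,dp\rangle=\langle p_b,\xi(b)\rangle-\langle p_a,\xi(a)\rangle-\int_a^b\langle p_0,\dot\xi\rangle\,dt\le\Sigma(\xi),$$
the middle expression being used only for smooth $\xi$.

Now $\Sigma$ is the support function of the sum of two convex, weak* compact sets of measures. The first consists of the measures $\zeta\,dt$ with $\zeta$ as in (a). The second consists of the measures $\gamma\,d\pi$, where $\pi\ge0$ has mass $M$ and $\gamma(t)\in\Gamma(t)$. The second set is compact because it is a continuous linear image of the probability measures on $\operatorname{gph}\Gamma$. By the separation theorem, $dp$ belongs to the sum. This is (a). □

4.3. *Remarks.* 1. The cost multiplier is one, and $p=L_v(t,\overline x,\dot{\overline x})$ almost everywhere. So the degenerate multipliers mentioned in the introduction do not arise, even if the endpoints lie on the boundary of the constraint.

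2. If $X$ is an epigraph, the theorem of [12] needs only a Lipschitzian boundary, which may fail (DC). Neither qualification implies the other. Condition (ii) of Theorem 4.1 is the exact requirement for a velocity of bounded variation.

**5. Epilogue.** We close with a geometric consequence, a review of related work, and three examples.

*Shortest Paths.* The total curvature of a curve is the length of its tangent indicatrix on the unit sphere.

5.1. COROLLARY. *Let $X$ be the image of a retraction $r\colon\mathbb R^n\to X$ whose components are differences of convex functions of Lipschitz rank $K$. Then every shortest path in $X$ has total curvature at most $C(n,K)$. This applies in particular to the graph of a map $\mathbb R^d\to\mathbb R^{n-d}$ with such components.*

*Proof.* Parametrize the path $y$ by arc length. On each subinterval $J$ it minimizes $\int|\dot c|^2$ among arcs in $X$ with the same ends. Hence $\beta(y,J)\le\beta(r\circ y_J,J)$. By Lemma 1.2(b), $y$ is dominated by the sum of the $2n$ convex parts of $r$. Theorem 3.1, with $V=0$, bounds $\operatorname{Var}(\dot y)$. The total curvature is at most $\pi/2$ times this variation. For the graph of $f$, take $r(z,w)=(z,f(z))$. □

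Likewise, Theorem 4.1 shows that a shortest path between two points of a delta-convex submanifold has finite total curvature, in any dimension and codimension.

*Earlier Work.* For convex surfaces, finite total curvature of shortest paths goes back to Liberman [11]. Usov [17] gave a bound for convex graphs in terms of the Lipschitz rank, and bounds for closed convex surfaces appear in [4] and [10]. In all these cases the reaction acts from one side. Surfaces represented by differences of convex functions, where it acts from both sides, were introduced by Alexandrov [2]. We know of no earlier proof of Corollary 5.1 for them, even in $\mathbb R^3$.

When the constraint has suitably bounded curvature, stronger regularity is known. See Canino [5] for geodesics in $p$-convex sets, and Galbraith and Vinter [7] for control problems with smooth state constraints. Condition (DC) allows corners of both signs, which may be dense.

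Several devices used above have precedents.

- Working with a comparison inequality in place of an Euler equation is the method of quasi-minima [8].
- The potential $\Psi_j$ in Lemma 2.1 is an analogue of the mean width, which Manselli and Pucci [13] used to bound the length of descent curves. A dimension reduction for a related length problem appears in [16].
- The measure $\nu$ was suggested by the theorems of Zajíček [20] and Alberti [1], which cover the singular sets of a convex function by delta-convex surfaces.

*Limits of the Result.* The first two examples use $L=|v|^2/2$ and fixed endpoints.

5.2. EXAMPLE. *In (DC), delta-convexity cannot be replaced by $C^{1,\theta}$ regularity for any $\theta<1$.*

*Proof.* Let $X\subset\mathbb R^2$ be the graph of a Lipschitzian function $f$. The minimizer traverses the graph at constant speed. Its velocity has bounded variation exactly when $f'$ does on the corresponding interval, that is, when $f$ is a difference of Lipschitzian convex functions there. Take $f(z)=\sum_j4^{-j}\sin(2^jz)$. This is $C^{1,\theta}$ for every $\theta<1$, but $f'$ is a nowhere differentiable Weierstrass function. □

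5.3. EXAMPLE. *Theorem 4.2 can fail for the union of two smooth retracts.*

*Proof.* Let $X=\{x_2=0\}\cup\{x_2=x_1^2\}$. The minimizer from $(1,0)$ to $(1,1)$ goes to the origin and reverses direction. There $p=\dot{\overline x}$ has a nonzero horizontal jump, whereas $\overline N_X$ is the vertical axis. □

5.4. EXAMPLE. *Some regularity of $L_v$ in $t$ is needed, even for a linear equality constraint.*

*Proof.* Let $X(t)=\{0\}\subset\mathbb R$ and $L=(v-f(t))^2/2$, with $f$ continuous but of unbounded variation. The maximum condition forces $p=-f$ almost everywhere. □

The last example shows that Theorem 4.2 cannot extend to all the measurable dynamics allowed in [12]. We do not know whether it has a counterpart for Mayer problems with compact, smooth, strongly convex velocity sets, where a retracted chord need not be an admissible trajectory.
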